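\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Square-Root Regret for the Filtered Poisson Process Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the filtered Poisson process bandit, a learner repeatedly searches an interval $[0,y]$ for the points of a Poisson process of unknown intensity, and finds each of them with a known probability $\gamma(y)$. Grant and Szechtman obtained $\tilde O(T^{2/3})$ regret over $T$ rounds under a Lipschitz assumption, and stated that this order is optimal. We give an algorithm with $O(\sqrt T)$ regret. The bound has no logarithmic factor, needs no smoothness, and is uniform in $\gamma$. In particular, the earlier lower bound is incorrect. For every $\gamma$ with finite cumulative hazard $H$, we show that the minimax regret over long horizons is $\sqrt{\mu HT}$ up to universal constants, where $\mu$ bounds the mean reward. The same algorithm adapts to the shape of the reward function, with regret $O(T^{1/3})$ at a quadratic maximum and $O(\log^2T)$ at a corner.
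\end{abstract}

\section{Introduction}

A patrol or a sensor that covers more ground passes more events of interest, but notices a smaller share of them. The best compromise depends on where events tend to occur. When this is unknown, it has to be learned from the detections themselves.

\citet{GS} formalised this situation as the \emph{filtered Poisson process bandit} (FPPB). In each of $T$ rounds, events arise on $[0,1]$ from a Poisson process with unknown cumulative intensity function (CIF) $\Lambda$. The learner sweeps an interval $[0,y]$ and detects each event in it with probability $\gamma(y)$, where the \emph{filter} $\gamma$ is known and nonincreasing. The reward is the number of detections, whose mean is $f(y)=\gamma(y)\Lambda(y)$. For Lipschitz $f$, their algorithm CIF-UCB has regret $\tilde O(T^{2/3})$. This is also the rate for Lipschitz bandits in which nothing but the reward is observed.

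We show that the locations of the detections permit much faster learning. A sweep to $y$ gives, for every $x\le y$ at once, an unbiased estimate of $f(x)$ with variance $f(x)\gamma(x)/\gamma(y)$. On a stretch where $\gamma$ changes by at most a factor of two, the right endpoint is therefore almost as informative about each action as that action itself. Such a stretch turns out to cost no more than one arm of a finite bandit. The difficulty of the problem is then set by the number of times that $\gamma$ halves.

\subsection{Related Literature}

To our knowledge, the bound of \citet{GS} is the best available for the FPPB. Its constant is proportional to $1/\gamma_{\min}$, where $\gamma_{\min}$ is the infimum of the positive detection probabilities, and its proof builds on the zooming method of \citet{KSU}. Neighbouring models have filtering on a fixed grid \citep{G20}, or a continuum of actions without filtering \citep{G19}. \citet{AT} estimate a CIF in order to learn a stopping rule, with a different reward and no filtering.

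The closest methods come from problems with one-sided feedback, where an action reveals the rewards of all actions on one side of it. \citet{CGM} obtain $\tilde O(\sqrt T)$ regret for reserve prices by eliminating prices in stages and playing the most informative survivor. We borrow this principle. \citet{ZC} use it to obtain $O(\sqrt{T\log(AT)})$ regret with $A$ arms, \citet{HZW} use it in first-price auctions, and \citet{CGGG} treat adversarial rewards. These guarantees concern bounded rewards and contain logarithmic factors, and the side observations are not degraded by the choice of action. Side observations of varying quality are studied, for finitely many arms, by \citet{WGS} and \citet{KNV}.

Our confidence levels follow the MOSS algorithm of \citet{AB}, with the arm-dependent tuning of \citet{Lat}. The way we account for underestimation of the best action also comes from the analysis of MOSS. Our faster rates rest on the fact that nearby actions have strongly correlated estimation errors. This is the mechanism of cube-root asymptotics \citep{KP}, and \citet{ACG} use it to obtain fast rates for first-price bidding.

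\subsection{Key Contributions and Structure}

Our main result, Theorem~\ref{thm:main}, implies regret at most $C(\sqrt{\lambda_{\max}T}+\lambda_{\max})$ whenever the rate of the process is at most $\lambda_{\max}$, with $C$ a universal constant. This lowers the exponent of \citet{GS} from $2/3$ to $1/2$. It also removes the logarithm, the Lipschitz assumption and the dependence on $\gamma_{\min}$. Matching lower bounds identify the minimax regret for each individual filter (Corollary~\ref{cor:minimax}). Theorem~\ref{thm:fast} gives faster rates under a growth condition that the algorithm need not know.

Sections~\ref{sec:model} and~\ref{sec:alg} define the problem and the algorithm. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds and locates the error in the earlier $\Omega(T^{2/3})$ claim. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:disc}.

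\section{Model}\label{sec:model}

A CIF is a function $\Lambda(x)=\int_0^x\lambda(z)\,dz$ on $[0,1]$, where the rate $\lambda\ge0$ is integrable. In round $t$ the learner picks $y_t\in[0,1]$, using past observations and possibly randomisation. Conditionally on the past and on $y_t$, it then observes a Poisson process on $[0,y_t]$ with rate $\gamma(y_t)\lambda(\cdot)$, and earns the number of points observed.

The filter $\gamma:[0,1]\to[0,1]$ is nonincreasing. We take it to be left-continuous, with $\gamma(0)=\gamma(0+)>0$. Then $f=\gamma\Lambda$ is upper semicontinuous, and attains its maximum $\mu^*$ at some $z^*$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\big(\mu^*-f(y_t)\big).
\]
Write $\gamma_{\min}=\inf\{\gamma(x):\gamma(x)>0\}$. \citet{GS} assume that $\gamma_{\min}>0$ and that
\[
\text{A1: $f$ is $m$-Lipschitz},\qquad\qquad\text{A2: $\lambda\le\lambda_{\max}$}.
\]
We impose these only where stated. Our convention on $\gamma$ loses none of their instances: under A1, $\gamma$ is continuous wherever $\Lambda>0$, and its values elsewhere have no effect.

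The filter enters our bounds through its \emph{cumulative hazard}
\[
H=\sup\left\{\sum_{i=1}^r\Big(1-\frac{\gamma(x_i)}{\gamma(x_{i-1})}\Big):\ r\ge1,\ 0\le x_0<\dots<x_r\le1,\ \gamma(x_r)>0\right\}.
\]
Since $1-a\le\log(1/a)$, we have
\begin{equation}\label{eq:Hlog}
H\le\log\big(\gamma(0)/\gamma_{\min}\big).
\end{equation}
Taking fine partitions shows that equality holds for continuous $\gamma$.

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line. We write $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$.

\section{Algorithm}\label{sec:alg}

Consider the sets
\[
\{x:\gamma(x)\ge\gamma(0)/2\}\quad\text{and}\quad\{x:2^{-i}\gamma(0)\le\gamma(x)<2^{1-i}\gamma(0)\},\quad i\ge2.
\]
We call the nonempty ones \emph{blocks} and list them from left to right as $B_1,B_2,\dots$. Their number is $K\le\infty$. The blocks partition $\{\gamma>0\}$, and each is an interval containing its right endpoint. Also $\bar\gamma_k:=\sup_{B_k}\gamma\le2^{1-k}\gamma(0)$.

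The number of blocks is related to the hazard by
\begin{equation}\label{eq:HK}
H\le2K,\qquad\text{and}\qquad K\le6H\ \text{ if }K\ge2.
\end{equation}
Indeed, in the sum defining $H$, the steps within any one block contribute at most $\log2$ in total, and at most $K-1$ steps change block. Conversely, take $x_0=0$ and $x_i\in B_{2i}$. Then $\gamma$ at least halves at each step, so $H\ge\lfloor K/2\rfloor/2$.

Algorithm~\ref{alg} keeps a \emph{window} $S_k\subseteq B_k$ of candidate endpoints in each block. It chooses a block by an upper confidence bound, sweeps to the right end of its window for a number of rounds, and then shrinks the window. We call one pass through the loop a \emph{phase}. The input $L$ is any upper bound on $\Lambda(1)$. When $K<\infty$ we allow $L=\infty$, so that nothing about $\Lambda$ need be known.

\begin{algorithm}[ht]
\caption{BE-UCB (Block Elimination with Upper Confidence Bounds)}\label{alg}
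\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, filter $\gamma$, bound $L\ge\Lambda(1)$.
\STATE For every block set $S_k=B_k$, $n_k=1$ and $\mathcal I_k=\sqrt{L\bar\gamma_k}$.
\WHILE{rounds remain}
\STATE \emph{Selection.} Let $k$ be the first block with largest $\mathcal I_k$. Put $S=S_k$, $n=n_k$ and
\[
b=\max S,\qquad h=\frac{\sup_S\gamma}{\gamma(b)}-1,\qquad \ell=144\Big(1+\log_+\frac{T}{kn}\Big).
\]
\STATE Sweep $[0,b]$ for $n$ rounds, halting if the horizon is reached.
\STATE \emph{Estimation.} Let $N(x)$ count the detections in $[0,x]$ during these $n$ rounds. Put
\[
\hat f(x)=\frac{\gamma(x)N(x)}{\gamma(b)\,n},\qquad M=\sup_S\hat f,\qquad\beta=2\sqrt{\frac{hM\ell}{n}}+\frac{4\ell}{n}.
\]
\STATE \emph{Elimination.} Replace $S_k$ by the convex hull of $G=\{x\in S:\hat f(x)\ge M-\beta\}$.
\STATE \emph{Update.} Set $\mathcal I_k=\sqrt M+\sqrt{\ell/n}$ and $n_k=2n$.
\ENDWHILE
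\end{algorithmic}
\end{algorithm}

Every step is well defined. The initial indices are nonincreasing in $k$ and only finitely many ever change, so a largest index exists. Since $\beta>0$ and $\hat f$ is upper semicontinuous, $G$ is nonempty and has a largest element, which is the next endpoint used in that block. No grid is needed, because $\hat f$ is nonincreasing between consecutive detections. Note that $0\le h\le1$ in every phase.

The index estimates $\sqrt f$, a scale on which the size of Poisson noise can be bounded without knowing the mean. The threshold $\beta$ decreases with $h$, because comparisons within a narrow window are more accurate than the individual estimates.

\section{Upper Bound on Regret}\label{sec:upper}

The regret vanishes if $\mu^*=0$, so in this section we assume $\mu^*>0$.

\begin{theorem}\label{thm:main}
For every filter, every CIF with $\Lambda(1)\le L$ and every $T\ge1$, BE-UCB satisfies
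\[
\Reg(T)\le C\big(\sqrt{\mu^*H_*T}+\mu^*H_*\big),\qquad\text{where}\quad H_*=\min\Big\{H,\ 1+\log\frac{\gamma(0)L}{\mu^*}\Big\}
\]
and $C$ is a universal constant.
\end{theorem}

As $1+\log a\le a$, we have $\mu^*H_*\le L$. This gives a bound that does not involve the filter.

\begin{corollary}\label{cor:uniform}
Under A2 alone, BE-UCB with $L=\lambda_{\max}$ has $\Reg(T)\le C(\sqrt{\lambda_{\max}T}+\lambda_{\max})$.
\end{corollary}

The same algorithm does better when the reward falls away from its maximum. For $\alpha\ge1$ and $\kappa>0$, consider the condition
\[
\text{A3: }\ \mu^*-f(x)\ge\kappa|x-z^*|^\alpha\quad\text{for all }x\in[0,1].
\]

\begin{theorem}\label{thm:fast}
If $\gamma$ is Lipschitz, $\Lambda(1)\le L$ and A3 holds, then BE-UCB satisfies
\[
\Reg(T)=O\big(T^{(\alpha-1)/(2\alpha-1)}\big)\ \text{ if }\alpha>1,\qquad\Reg(T)=O(\log^2T)\ \text{ if }\alpha=1.
\]
The implied constants may depend on the instance and on $L$. If $K=1$, they depend only on $\gamma$, $\alpha$, $\kappa$ and an upper bound on $\mu^*$.
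\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first control the estimation error over a whole window (Lemma~\ref{lem:line}) and deduce the effect of one phase (Lemma~\ref{lem:phase}). The best action is sometimes eliminated, and Lemma~\ref{lem:index} bounds the total damage from such mistakes. We then sum over phases, treating $K\ge2$ and $K=1$ separately.

The first lemma is a standard line-crossing inequality; see \citet{How} for the general method.

\begin{lemma}\label{lem:line}
Let $\Pi$ be a unit-rate Poisson process, $V\ge0$ and $z>0$. With probability at least $1-2e^{-z}$,
\[
|\Pi(u)-u|\le\tfrac14(u-V)_++2\sqrt{zV}+4z\quad\text{for all }u\ge0.
\]
\end{lemma}

\begin{proof}
Let $\theta=\min\{1/4,\sqrt{z/V}\}$. Since $e^{\pm\theta}-1\mp\theta\le\theta^2$, both processes $\exp(\pm\theta(\Pi(u)-u)-\theta^2u)$ are nonnegative supermartingales starting at one. By the maximal inequality, with probability at least $1-2e^{-z}$ we have $|\Pi(u)-u|\le\theta u+z/\theta$ for all $u$. Finally, $\theta u\le\frac14(u-V)_++\sqrt{zV}$ and $z/\theta\le\sqrt{zV}+4z$.
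\end{proof}

Consider now one full phase, conditionally on everything that precedes it, in the notation of Algorithm~\ref{alg}. Let $v=\sup_Sf$, let $v'$ be the supremum of $f$ over the new window, and put
\[
\phi(s)=\sqrt{hvs/n}+s/n.
\]

\begin{lemma}\label{lem:phase}
There is a random variable $X\ge0$, determined by $S$ and the data of the phase, with $\PP(X>s)\le4e^{-s/36}$ for all $s>0$, such that the following hold with $Y=\max\{X,\ell\}$.
\begin{enumerate}
\item[(a)] $|\sqrt M-\sqrt v|\le\sqrt{X/n}$.
\item[(b)] Every $x\in G$ satisfies $v-f(x)\le16\phi(Y)$ and $\sqrt v-\sqrt{f(x)}\le32\sqrt{Y/n}$.
\item[(c)] If $X<\ell$, then $v'=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in S$ define
\[
\Delta(x)=v-f(x),\qquad\rho(x)=\frac{\gamma(x)}{\gamma(b)},\qquad u(x)=n\gamma(b)\Lambda(x),\qquad U(x)=N(x)-u(x).
\]
Then $1\le\rho\le1+h\le2$, $u=nf/\rho$ and $n(\hat f-f)=\rho U$. Moreover,
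\[
u(x)\le nv,\qquad u(b)-u(x)\le n\big(v-f(x)/\rho(x)\big)\le n\Delta(x)+nhv.
\]
The pooled detections form a Poisson process with mean function $u$. Apply Lemma~\ref{lem:line} to this process read rightwards from $0$, with $V=nv$, and read leftwards from $b$, with $V=nhv$. With probability at least $1-4e^{-z}$, for all $x\in S$,
\begin{equation}\label{eq:two}
|U(x)|\le2\sqrt{znv}+4z,\qquad|U(b)-U(x)|\le\tfrac14n\Delta(x)+2\sqrt{znhv}+4z.
\end{equation}

Suppose that \eqref{eq:two} holds, and put $r=\sqrt{z/n}$. The first bound gives $|M-v|\le4r\sqrt v+8r^2$. Hence $M\le(\sqrt v+3r)^2$ and $(\sqrt v-2r)^2\le M+12r^2$, so $|\sqrt M-\sqrt v|\le6r$. Next, put $\xi=U(b)/n$. Using $h\le\sqrt h\le1$,
\begin{align*}
n|\hat f(x)-f(x)-\xi|&=\big|(\rho(x)-1)U(b)-\rho(x)(U(b)-U(x))\big|\\
&\le\tfrac12n\Delta(x)+6\sqrt{znhv}+12z.
\end{align*}
Thus \eqref{eq:two} implies, for $s=36z$,
\begin{equation}\label{eq:X}
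|\sqrt M-\sqrt v|\le\sqrt{s/n}\qquad\text{and}\qquad|\hat f-f-\xi|\le\tfrac12\Delta+\phi(s)\ \text{ on }S.
\end{equation}
Define $X$ as the least $s\ge0$ for which \eqref{eq:X} holds. The tail bound and (a) follow. On $S$ we also have
\begin{equation}\label{eq:sand}
v+\xi-\tfrac32\Delta-\phi(X)\ \le\ \hat f\ \le\ v+\xi-\tfrac12\Delta+\phi(X),
\end{equation}
and taking suprema gives $|M-v-\xi|\le\phi(X)$.

By (a), $\beta\le2\sqrt{hvY/n}+6Y/n\le6\phi(Y)$. If $x\in G$, then $\hat f(x)\ge v+\xi-\phi(X)-\beta$, so \eqref{eq:sand} gives
\[
\Delta(x)\le4\phi(X)+2\beta\le16\phi(Y).
\]
This is the first claim in (b). The second is trivial if $v\le Y/n$. Otherwise $\phi(Y)\le2\sqrt{vY/n}$, and the claim follows from $\sqrt v-\sqrt{f(x)}\le\Delta(x)/\sqrt v$.

Finally, if $X<\ell$, then (a) gives $\beta\ge2\phi(\ell)>2\phi(X)$. By \eqref{eq:sand}, every $x\in S$ with $\frac32\Delta(x)\le\beta-2\phi(X)$ belongs to $G$. Hence $\sup_Gf=v$, which proves (c).
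\end{proof}

Let $p=\min\{1,kn/T\}$, so that $e^{-\ell/72}\le p^2$. The tail bound gives $\E[X^2e^{X/72}]\le C$. Hence, still conditionally on the past,
\begin{equation}\label{eq:mom}
\E Y^2\le C\ell^2,\qquad\E\big[X\one\{X\ge\ell\}\big]\le\E\big[X^2\one\{X\ge\ell\}\big]\le Cp^2.
\end{equation}

The updates of a block use only that block's data. We may therefore generate phases $j=0,1,2,\dots$ of every block in advance, independently across blocks, and let the selection step decide how many are used. Phase $j$ has length $2^j$, and can start within the horizon only if $2^j\le T$. Quantities belonging to phase $j$ of block $k$ carry the subscripts $k,j$, or just $j$ when the block is fixed. We will use the elementary bounds
\begin{equation}\label{eq:sums}
\sum_{j\ge0}2^{-j/2}p_{k,j}\le C\sqrt{k/T},\qquad\sum_{j:2^j\le T}2^{aj}\ell_{k,j}\le C_aT^a\quad(a>0).
\end{equation}
For the first, split the sum at $2^j=T/k$ into two geometric series. For the second, use $\ell_{k,j}\le C_a(T/2^j)^{a/2}$.

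Put $\mu_k=\sup_{B_k}f$ and
\[
Z_k=\sum_{j\ge0}\sqrt{X_{k,j}/2^j}\ \one\{X_{k,j}\ge\ell_{k,j}\}.
\]

\begin{lemma}\label{lem:index}
We have $\E Z_k^2\le Ck/T$, and $\mathcal I_k\ge\sqrt{\mu_k}-33Z_k$ at all times. After phase $j$ of block $k$,
\[
\mathcal I_k\le\sqrt{v_{k,j}}+2\sqrt{Y_{k,j}/2^j}\le\sqrt{f(b_{k,j+1})}+34\sqrt{Y_{k,j}/2^j}.
\]
\end{lemma}

\begin{proof}
Minkowski's inequality, \eqref{eq:mom} and \eqref{eq:sums} give $(\E Z_k^2)^{1/2}\le C\sum_j2^{-j/2}p_{k,j}\le C\sqrt{k/T}$.

By Lemma~\ref{lem:phase}(b,c), $\sqrt{v_j}-\sqrt{v_{j+1}}$ is at most $32$ times the $j$th term of $Z_k$. Hence $\sqrt{v_j}\ge\sqrt{\mu_k}-32Z_k$ for every $j$. By (a), the index after phase $j$ is at least $\sqrt{v_j}-Z_k$. The initial index is at least $\sqrt{\mu_k}$, so the lower bound holds at all times. The upper bounds follow from (a) and (b), since $b_{j+1}\in G_j$.
\end{proof}

\paragraph{The case $K\ge2$.}
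Let $K_*$ be the number of blocks with $L\bar\gamma_k\ge\mu^*/4$. These are the first $K_*$ blocks, and they include the block $k^*$ containing $z^*$. By \eqref{eq:HK} and $\bar\gamma_k\le2^{1-k}\gamma(0)$,
\begin{equation}\label{eq:Kstar}
K_*\le\min\{6H,\ 3+\log_2(\gamma(0)L/\mu^*)\}\le6H_*.
\end{equation}
Write $Z=Z_{k^*}$. By Lemma~\ref{lem:index}, the selected block always has index at least $\sqrt{\mu^*}-33Z$. Each round is of one of three kinds.
\begin{itemize}
\item It belongs to a block $k>K_*$. The initial index of this block is below $\sqrt{\mu^*}/2$, so its first selection forces $\sqrt{\mu^*}\le66Z$. The loss in the round is at most $\mu^*\le66\sqrt{\mu^*}Z$.
\item It is phase $0$ of a block $k\le K_*$. There are at most $K_*$ such rounds, each losing at most $\mu^*$.
\item It lies in phase $j+1$ of a block $k\le K_*$. Since $\mu^*-f\le2\sqrt{\mu^*}(\sqrt{\mu^*}-\sqrt f)$, Lemma~\ref{lem:index} bounds the loss by $66\sqrt{\mu^*}Z+68\sqrt{\mu^*Y_{k,j}/2^j}$.
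\end{itemize}
Let $A_{k,j}$ be the event that phase $j$ of block $k$ is completed within the horizon. Summing over rounds,
\begin{equation}\label{eq:decomp}
\Reg(T)\le66T\sqrt{\mu^*}\,\E Z+\mu^*K_*+136\sqrt{\mu^*}\ \E\sum_{k\le K_*}\sum_{j\ge0}\one_{A_{k,j}}\sqrt{2^jY_{k,j}}.
\end{equation}
The first term is at most $C\sqrt{\mu^*K_*T}$, because $k^*\le K_*$.

The event $A_{k,j}$ is decided before any data of that phase are seen. By \eqref{eq:mom}, we may therefore replace $Y_{k,j}$ by $C\ell_{k,j}$ in the last term. Let $T_k$ be the number of rounds spent in block $k$. On $A_{k,j}$ we have $2^j\le T_k$. Since $\ell_{k,j}\le C\big(1+\sqrt{T/(k2^j)}\big)$,
\[
\sum_{j:2^j\le T_k}\sqrt{2^j\ell_{k,j}}\le C\big(T_k^{1/2}+(T_kT/k)^{1/4}\big)\le C\big(\sqrt{T_k}+\sqrt{T/k}\big).
\]
As $\sum_kT_k=T$, the sum of the right side over $k\le K_*$ is at most $C\sqrt{K_*T}$. Together with \eqref{eq:Kstar} and \eqref{eq:decomp}, this proves the theorem for $K\ge2$.

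\paragraph{The case $K=1$.}
Here $H\le\log2$, so $H_*=H$, and we must obtain a bound that vanishes with $H$. We have $v_0=\mu^*$ and $h_j\le h_0\le2H$. As $\Lambda$ and $N$ are nondecreasing, in any phase
\begin{equation}\label{eq:right}
v-f(b)\le hv,\qquad M-\hat f(b)\le hN(b)/n.
\end{equation}
Let $F_j=\{b_{j+1}\ne b_j\}$. On $F_j$ we have $M-\hat f(b)>\beta$, and hence $hN(b)>1$. By Markov's inequality, $F_j$ has conditional probability at most $2^jh_jv_j$.

Put $D_j=v_j-f(b_{j+1})$. Lemma~\ref{lem:phase}(b) gives $D_j\le16\phi(Y_j)$. Outside $F_j$, \eqref{eq:right} also gives $D_j\le h_jv_j$. By considering whether $hv\le Y/n$, one checks that $\min\{hv,16\phi(Y)\}\le32\sqrt{hvY/n}$. Since $Y_j\ge1$, it follows that
\[
D_j\le Y_jW_j,\qquad\text{where}\quad W_j=32\sqrt{h_jv_j/2^j}+16\cdot2^{-j}\one_{F_j}\quad\text{and}\quad\E W_j^2\le C\mu^*H/2^j.
\]
By Lemma~\ref{lem:phase}(c), $v_j-v_{j+1}\le D_j\one\{X_j\ge\ell_j\}$. The Cauchy--Schwarz inequality and \eqref{eq:mom} now give
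\[
\E D_j\le C\ell_j\sqrt{\mu^*H/2^j},\qquad\E(v_j-v_{j+1})\le Cp_j\sqrt{\mu^*H/2^j}.
\]
By \eqref{eq:sums}, the second bound yields $\E(\mu^*-v_j)\le C\sqrt{\mu^*H/T}$ for every $j$. The first round loses at most $2\mu^*H$, by \eqref{eq:right}. Using \eqref{eq:sums} once more,
\[
\Reg(T)\le2\mu^*H+\sum_{j:2^{j+1}\le T}2^{j+1}\,\E(\mu^*-v_j+D_j)\le2\mu^*H+C\sqrt{\mu^*HT}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}

In this proof, constants may depend on the instance and on $L$, but not on $T$. Since $\mu_k\le2^{1-k}\Lambda(1)$, only finitely many blocks have $\mu_k=\mu^*$. For the same reason, there is $\eta\in(0,\sqrt{\mu^*}/2]$ such that all other blocks have $\sqrt{\mu_k}\le\sqrt{\mu^*}-2\eta$.

We begin with those other blocks, which exist only if $K\ge2$. By Lemma~\ref{lem:index}, the event $\{33Z>\eta\}$ has probability at most $C/T$, so it contributes $O(1)$ regret. Outside this event, every selected index is at least $\sqrt{\mu^*}-\eta$. No block $k>K_*$ is then selected, and a block with $\mu_k<\mu^*$ enters phase $j+1$ only if $Y_{k,j}\ge2^j\eta^2/4$. The tail bound on $X$ and the inequality $\ell_{k,j}\le144\log(eT)$ give
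\[
\sum_{k\le K_*}\Big(1+\sum_{j\ge0}2^{j+1}\,\PP\big(Y_{k,j}\ge2^j\eta^2/4\big)\Big)\le C\log(eT).
\]
These blocks therefore contribute $O(\log T)$ regret.

Now fix a block with $\mu_k=\mu^*$. Set $G_{-1}=B_k$, and define
\[
d_j=\E\sup_{x\in G_{j-1}}\big(\mu^*-f(x)\big),\qquad e_j=\E(\mu^*-v_j),\qquad w_j=d_j^{1/(2\alpha)}\sqrt{\ell_j/2^j}+\ell_j/2^j.
\]
The regret incurred in this block is at most $R=\sum_{j:2^j\le T}2^jd_j$, which is finite.

The window of phase $j$ is the convex hull of $G_{j-1}$. By A3, its length is at most $2\big(\sup_{G_{j-1}}(\mu^*-f)/\kappa\big)^{1/\alpha}$. As $\gamma$ is Lipschitz and bounded away from zero on the block, $h_j$ is at most a constant times this length. Jensen's inequality then gives $\E\sqrt{h_j}\le Cd_j^{1/(2\alpha)}$. From Lemma~\ref{lem:phase}(b,c) and \eqref{eq:mom} we obtain
\[
d_{j+1}\le e_j+Cw_j,\qquad e_{j+1}\le e_j+C2^jw_j/T,\qquad e_0=0.
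\]
Let $W=\sum_{j:2^j\le T}2^jw_j$. The second recursion gives $e_j\le CW/T$ whenever $2^j\le T$, and the first then gives $R\le\mu^*+CW$. By Young's inequality with exponents $2\alpha$ and $2\alpha/(2\alpha-1)$,
\[
Cd_j^{1/(2\alpha)}\sqrt{\ell_j/2^j}\le\tfrac12d_j+C'(\ell_j/2^j)^{\alpha/(2\alpha-1)}.
\]
Multiply by $2^j$, sum, and move $R/2$ to the left side. Since $\ell_j^{\alpha/(2\alpha-1)}\le\ell_j$, we find
\[
R\le2\mu^*+C\sum_{j:2^j\le T}2^{j(\alpha-1)/(2\alpha-1)}\ell_j.
\]
For $\alpha>1$ the result follows from \eqref{eq:sums}. For $\alpha=1$ the sum is $O(\log^2T)$. When $K=1$, only this second part of the argument is needed, and its constants have the stated dependence.\qed

\section{Lower Bound on Regret}\label{sec:lower}

We now show that the orders in Section~\ref{sec:upper} cannot be improved. The first result holds for every filter, with a universal constant.

\begin{theorem}\label{thm:lower}
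For every filter, every $\mu>0$, every $T\ge1$ and every policy, there is a CIF with $\mu^*\le\mu$ on which
\[
\Reg(T)\ge c\min\big\{\mu T,\ \mu HT,\ \sqrt{\mu HT}\big\}.
\]
\end{theorem}

The second concerns instances that satisfy A1 and A2.

\begin{theorem}\label{thm:smooth}
(a) Let $\gamma$ be Lipschitz and not constant, and let $\nu=\min\{m,\lambda_{\max}\}>0$. For every $T\ge1$ and every policy, some CIF satisfying A1 and A2 has
\[
\Reg(T)\ge c_\gamma\min\{\nu T,\ \sqrt{\nu T}+\nu\},
\]
where $c_\gamma>0$ depends only on $\gamma$.

(b) Let $\gamma(x)=1/(1+x)$ and $\alpha>1$. There are $\kappa,c_\alpha>0$ such that, for every $T\ge1$ and every policy, some CIF satisfying A1--A3 with $m=4$ and $\lambda_{\max}=6$ has $\Reg(T)\ge c_\alpha T^{(\alpha-1)/(2\alpha-1)}$.
\end{theorem}

The filter in (b) has $K=1$, so Theorem~\ref{thm:fast} is sharp up to a constant factor on that class. The other two bounds combine with Theorem~\ref{thm:main} as follows.

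\begin{corollary}\label{cor:minimax}
(i) For every filter, every $\mu>0$ and every $T\ge\mu H$, the minimax regret over CIFs with $\mu^*\le\mu$ is within universal constant factors of $\min\{\mu T,\mu HT,\sqrt{\mu HT}\}$.

(ii) Let $\gamma$ be Lipschitz and not constant, with $\gamma(1)>0$. For all $m$, $\lambda_{\max}$ and $T$, the minimax regret under A1 and A2 is $\min\{\nu T,\sqrt{\nu T}+\nu\}$, up to factors depending only on $\gamma$.
\end{corollary}

\begin{proof}
Only the upper bounds remain. In (i) we have $H<\infty$, so $K<\infty$ and we may take $L=\infty$. As $\mu H\le\sqrt{\mu HT}$, Theorem~\ref{thm:main} gives $C\sqrt{\mu HT}$. Every policy has regret at most $\mu T$. Always playing the right endpoint $b$ of the last block has regret at most $\mu HT$, since $f(b)\ge\mu^*\gamma(b)/\gamma(0)\ge\mu^*(1-H)$.

In (ii), $H$ is finite by \eqref{eq:Hlog}. Assumptions A1 and A2 imply $\mu^*\le\nu$, because $f(0)=0$. Now use Theorem~\ref{thm:main} and the trivial bound $\nu T$.
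\end{proof}

Both theorems rest on the following version of the change-of-measure argument of \citet{Auer}, which we prove in Section~\ref{sec:test}.

\begin{lemma}\label{lem:test}
Let $\lambda_0$ be a rate, let $Q\ge2$, and let $\lambda_i=(1+g_i)\lambda_0$ with $|g_i|\le1/2$ for $i=1,\dots,Q$. Suppose that $J_1,\dots,J_Q$ are disjoint Borel sets, and that under $\lambda_i$ every action outside $J_i$ is suboptimal by at least $\delta$. Then every policy has regret at least $\delta/2$ under one of $\lambda_1,\dots,\lambda_Q$. If moreover
\begin{equation}\label{eq:info}
\gamma(y)\sum_{i=1}^Q\int_0^yg_i(x)^2\lambda_0(x)\,dx\le\frac{Q}{8T}\quad\text{for all }y\in[0,1],
\end{equation}
then every policy has regret at least $\delta T/4$ under one of them.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\bar\mu=\mu/2$. Given $0<x_1<\dots<x_Q$ with $\gamma(x_Q)>0$, we first construct a CIF $\Lambda_0$ such that
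\begin{equation}\label{eq:base}
\gamma\Lambda_0\le\bar\mu,\qquad\Lambda_0(x_i)=u_i:=\bar\mu/\gamma(x_i),\qquad\Lambda_0\text{ is constant on }[x_Q,1].
\end{equation}
Set $x_0=u_0=0$. For each $i$ choose $x_{i-1}=t_0<t_1<\cdots$ increasing to $x_i$. Put $\Lambda_0(t_0)=u_{i-1}$ and $\Lambda_0(t_r)=\bar\mu/\gamma(t_{r-1})$ for $r\ge1$, interpolate linearly, and put $\Lambda_0=u_Q$ on $[x_Q,1]$. This function is nondecreasing and satisfies \eqref{eq:base}. It is continuous at each $x_i$ because $\gamma$ is left-continuous, and so it is the integral of its piecewise constant derivative. Any perturbation of $\Lambda_0$ allowed in Lemma~\ref{lem:test} has $\mu^*\le3\bar\mu/2\le\mu$.

\paragraph{The case $K\ge3$.}
If $K<\infty$, take $Q=\lceil K/2\rceil$, so that $Q\ge H/4$ by \eqref{eq:HK}. If $K=\infty$, take any integer $Q\ge\max\{2,\mu T\}$. Choose positive points $x_i\in B_{2i-1}$, so that $u_{i+1}\ge2u_i$. For $0<\epsilon\le1/2$ define
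\[
\psi_i(u)=\big(u_i/3-|u-u_i|\big)_+,\qquad\Lambda_i=\Lambda_0+\epsilon\,\psi_i(\Lambda_0),\qquad J_i=\{x:\psi_i(\Lambda_0(x))>0\}.
\]
The intervals $(2u_i/3,4u_i/3)$ are disjoint, and hence so are the sets $J_i$. We have $g_i=\epsilon\psi_i'(\Lambda_0)$, where $\psi_i'$ is set to zero at the corners of $\psi_i$. Thus $\sum_ig_i^2\le\epsilon^2$, and the left side of \eqref{eq:info} is at most $\epsilon^2\gamma(y)\Lambda_0(y)\le\epsilon^2\bar\mu$.

Under $\Lambda_i$, the action $x_i$ has mean reward $\bar\mu(1+\epsilon/3)$, while actions outside $J_i$ have mean reward at most $\bar\mu$. Apply Lemma~\ref{lem:test} with $\delta=\bar\mu\epsilon/3$ and $\epsilon=\min\{1/2,\sqrt{Q/(8\bar\mu T)}\}$. The regret is at least $c\min\{\mu T,\sqrt{\mu QT}\}$, which suffices by the choice of $Q$.

\paragraph{The case $K\le2$.}
Here $H\le4$, and we may assume $H>0$. By \eqref{eq:Hlog},
\[
1-\gamma_{\min}/\gamma(0)\ge1-e^{-H}>H/5.
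\]
So there are $0<x_1<x_2$ with $\gamma(x_2)>0$ and $d:=1-\gamma(x_2)/\gamma(x_1)\ge H/5$. Take $\Lambda_0$ as in \eqref{eq:base} with $Q=2$, and put $g_\pm(x)=\pm\epsilon\one\{x>x_1\}$. The two reward functions are
\[
f_\pm=\gamma\Lambda_0\,(1\pm\epsilon\omega),\qquad\text{where}\quad\omega(x)=\begin{cases}0,&x\le x_1,\\1-u_1/\Lambda_0(x),&x>x_1.\end{cases}
\]
Note that $0\le\omega\le\omega(x_2)=d$.

Let $J_+=\{\omega>d/2\}$ and let $J_-$ be its complement. We have $f_+(x_2)=\bar\mu(1+\epsilon d)$, while $f_+\le\bar\mu(1+\epsilon d/2)$ outside $J_+$. Likewise $f_-(x_1)=\bar\mu$, while $f_-\le\bar\mu(1-\epsilon d/2)$ outside $J_-$. We may therefore take $\delta=\bar\mu\epsilon d/2$. The left side of \eqref{eq:info} equals $2\epsilon^2\gamma(y)\Lambda_0(y)\omega(y)\le2\epsilon^2\bar\mu d$. With $\epsilon=\min\{1/2,(8\bar\mu dT)^{-1/2}\}$, Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:twopoint}
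\Reg(T)\ge c\min\big\{\bar\mu dT,\ \sqrt{\bar\mu dT}\big\}
\end{equation}
on one of the two instances. As $d\ge H/5$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

(a) Fix $0<x_1<x_2$ with $\gamma(x_1)>\gamma(x_2)>0$. For any $\bar\mu>0$, the CIF
\[
\Lambda_0(x)=\frac{\bar\mu\min\{x/x_1,1\}}{\gamma(\min\{x,x_2\})}
\]
satisfies \eqref{eq:base}. Use it in the two-point construction above. For every $\epsilon\le1/2$, the rates $\lambda_\pm$ and the Lipschitz constants of $f_\pm$ are at most $C_\gamma\bar\mu$, where $C_\gamma$ depends only on $\gamma$. So A1 and A2 hold for $\bar\mu=\nu/C_\gamma$.

Inequality \eqref{eq:twopoint} now gives the lower bound $c_\gamma\min\{\nu T,\sqrt{\nu T}\}$. The first part of Lemma~\ref{lem:test}, with $\epsilon=1/2$, gives the lower bound $c_\gamma\nu$. The larger of the two proves (a).

(b) Let
\[
f_0(x)=\min\Big\{4x,\ 1-\frac{|x-1/2|^\alpha}{8\alpha}\Big\},\qquad\Lambda_0(x)=(1+x)f_0(x).
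\]
The rate $\lambda_0=f_0+(1+x)f_0'$ lies in $[5/8,6]$, and in $[5/8,5/4]$ on $[1/4,1]$. For $0<r\le1/8$ put
\[
s=\tfrac14(2r)^{\alpha-1},\qquad z_\pm=\tfrac12\pm r,\qquad J_\pm=(z_\pm-r,z_\pm+r),\qquad f_\pm(x)=f_0(x)+s(r-|x-z_\pm|)_+.
\]
On $J_\pm$ we have $|f_0'|\le s/2$. Hence $f_\pm(z_\pm)-f_\pm(x)\ge s|x-z_\pm|/2$ on the closure of $J_\pm$, which contains $1/2$. It follows that outside $J_\pm$,
\[
f_\pm(z_\pm)-f_\pm(x)\ge\frac{sr}{2}+\frac{|x-1/2|^\alpha}{8\alpha}.
\]
Since $s=2^{\alpha-3}r^{\alpha-1}$ and $|x-z_\pm|\le r+|x-1/2|$, these two bounds give A3 with $\kappa$ depending only on $\alpha$. They also allow $\delta=sr/2$.

The rates of $\Lambda_\pm=(1+x)f_\pm$ differ from $\lambda_0$ by at most $3s$, and only on $J_\pm$. Thus $|g_\pm|\le5s\one_{J_\pm}$, and the left side of \eqref{eq:info} is at most $Cs^2r$. Take $r$ to be a sufficiently small multiple of $T^{-1/(2\alpha-1)}$, the multiple depending only on $\alpha$. Then $|g_\pm|\le1/2$, and \eqref{eq:info}, A1 and A2 all hold. Lemma~\ref{lem:test} gives regret at least $srT/8=c_\alpha T^{(\alpha-1)/(2\alpha-1)}$.\qed

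\subsection{Proof of Lemma~\ref{lem:test}}\label{sec:test}

The law of the first action does not depend on the rate, and it gives probability at most $1/2$ to some $J_i$. This proves the first claim.

Let $\PP_i$ be the law of all actions and observations under $\lambda_i$. The Kullback--Leibler divergence of a Poisson process with rate $q$ from one with rate $(1+g)q$ is $\int(g-\log(1+g))q$. This is at most $\int g^2q$ when $|g|\le1/2$. By the chain rule and \eqref{eq:info},
\[
\frac1Q\sum_{i=1}^Q\mathrm{KL}(\PP_0\,\|\,\PP_i)\le\frac1Q\,\E_0\sum_{t=1}^T\gamma(y_t)\sum_{i=1}^Q\int_0^{y_t}g_i^2\lambda_0\le\frac18.
\]
Let $\tau_i$ be the fraction of rounds with $y_t\in J_i$, so that $\sum_i\tau_i\le1$. Pinsker's and Jensen's inequalities give
\[
\frac1Q\sum_{i=1}^Q\E_i\tau_i\le\frac1Q\sum_{i=1}^Q\Big(\E_0\tau_i+\sqrt{\mathrm{KL}(\PP_0\,\|\,\PP_i)/2}\Big)\le\frac1Q+\frac14\le\frac34.
\]
For some $i$, the regret under $\lambda_i$ is therefore at least $\delta T(1-\E_i\tau_i)\ge\delta T/4$.\qed

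\subsection{The Earlier Lower Bound}

Theorem~2 of \citet{GS}, in the numbering of the arXiv version, asserts regret $\Omega(T^{2/3})$ whenever
\[
\frac{\gamma(a)-\gamma(b)}{b-a}\ge\frac14\,\gamma\Big(\frac{a+b}2\Big)\quad\text{for all }a<b.
\]
The filter $\gamma(x)=e^{-x}$ meets this condition and has $H=1$. For it, Theorem~\ref{thm:main} gives regret at most $C(\sqrt{mT}+m)$ on every instance satisfying A1. The assertion is therefore false.

The error lies in their finite-armed bound, Theorem~3. Suppose there are $A$ arms, and arm $j$ has filtering probability $\gamma_j$ and is played $N_j$ times. A perturbation at arm $i$ is visible from every arm $j\ge i$, so summing the divergences over $i$ produces the double sum $\sum_i\sum_{j\ge i}\gamma_j\E N_j$. Their proof bounds this by $T$, but it equals $\gamma_AAT$ for a policy that always plays the last arm. In addition, coefficients such as $\gamma_{i-1}/(\gamma_{i-1}-\gamma_i)$ are treated as constants, although they grow as the grid is refined. Neither point concerns their upper bound.

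\section{Examples}\label{sec:ex}

We evaluate the bounds on the two problems simulated by \citet{GS}. Both have $\Lambda(x)=20x-10x^2$, and for both the previous guarantee was $\tilde O(T^{2/3})$.

In the first, $\gamma(x)=e^{-x}$. Then $z^*=2-\sqrt2$ and $f''(x)=-10e^{-x}(x^2-6x+6)\le-10/e$. So A3 holds with $\alpha=2$ and $\kappa=5/e$, and BE-UCB has regret $O(T^{1/3})$.

In the second, $\gamma$ interpolates linearly between $(0,1)$, $(0.25,1)$, $(0.5,0.5)$, $(0.8,0.5)$ and $(1,0.3)$. The reward has two local maxima, $f(1/3)=125/27$ and the larger $f(0.8)=4.8$. Its one-sided derivatives at $0.8$ are $2$ and $-7.6$. So A3 holds with $\alpha=1$, and the regret is $O(\log^2T)$.

The dependence on the filter also improves. For $\gamma(x)=e^{-\theta x}$, the earlier bound carries the factor $1/\gamma_{\min}=e^\theta$, whereas the minimax regret over long horizons is of order $\sqrt{\mu\theta T}$. For $\gamma(x)=1-x$ we have $\gamma_{\min}=0$, so the earlier bound does not apply, but Corollary~\ref{cor:uniform} still gives $O(\sqrt T)$.

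\section{Discussion}\label{sec:disc}

Although the FPPB has a continuum of actions, for large $H$ its worst case behaves like a bandit with about $H$ arms. The locations of the detections pay for the search within each block, and so no smoothness is needed. For a fixed nonconstant Lipschitz filter, a Lipschitz reward leaves the minimax order at $\sqrt T$, while a growth condition at the optimum leads to faster rates.

Several questions remain. Corollary~\ref{cor:minimax}(i) does not cover horizons $T<\mu H$. With several blocks, the constant in Theorem~\ref{thm:fast} depends on the gaps between them, and it deteriorates when $z^*$ is close to a block boundary. Finally, the numerical constants in BE-UCB were chosen to keep the proofs short, and we have not studied its empirical performance.

\end{document}
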